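# Group Sparse CP Decomposition of Noisy Two-Slice Tensors: Nonexistence at Large Ranks and a Sharp Signal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The group sparse CP model of Wang, Bai, Chen and Zhao estimates the rank and the factors of a tensor in one optimization problem, which is stated to have a solution for every input. Known degenerate tensors contradict this statement. We ask whether it survives for noisy data, and study real $n\times n\times2$ tensors $\mathcal X=\mathcal S+\mathcal G$ with standard Gaussian noise and large $n$.

First, suppose that $\mathcal S$ is zero, or has small rank and controlled norm. With probability at least $1-e^{-n^2/100}$, the tensor $\mathcal X$ then has no best rank-$r$ approximation for any $6n/7\le r\le n$. Second, for $r=n$ and every signal with $\|\mathcal S\|^2\le(1-\varepsilon)\frac8{\pi^2}r^3\log r$, a best rank-$r$ approximation exists with probability tending to zero. An explicit signal shows that the constant $8/\pi^2$ is optimal. The same threshold holds for $r<n$ and well-conditioned rank-$r$ signals whose singular values are much larger than $n$. From both results we obtain explicit parameter ranges in which the group sparse model has no solution with high probability.

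## 1 Introduction

A CP decomposition writes a third-order tensor as
$$[\![A,B,C]\!]=\sum_{j=1}^R a_j\circ b_j\circ c_j ,$$
and the least possible number of terms is its rank [9]. The rank is seldom known in applications. Wang, Bai, Chen and Zhao [16] proposed to overestimate $R$ and solve, in the third-order case,
$$
\min_{A,B,C}\ \tfrac12\|\mathcal X-[\![A,B,C]\!]\|^2+\lambda\|C\|_{2,0}
\quad\text{s.t.}\quad\|a_j\|=\|b_j\|=1,\ \ j=1,\dots,R, \tag{1}
$$
where $\|C\|_{2,0}$ counts the nonzero columns of $C$. The penalty has since been used for incomplete tensors [2].

Proposition 1 of [16] states that the objective is coercive and that (1) always has a solution. Its proof overlooks cancellation between large terms. If $\mathcal X$ has rank three and is a limit of rank-two tensors [3], then for $R\ge2$ and small $\lambda>0$ the infimum is $2\lambda$ and is not attained.

Such failures were linked to diverging CP factors by Kruskal, Harshman and Lundy [10]. De Silva and Lim [3] proved that they occur on a set of positive volume. Stegeman [13] treated rank-$n$ approximation of generic $n\times n\times2$ tensors of rank $n+1$. Combined with a formula of Bergqvist and Forrester [1], this gives the probability of failure for pure Gaussian noise at the single rank $r=n$. Stegeman [14] also studied smaller ranks, where simulations show both existence and failure. On the positive side, Qi, Michałek and Lim [12] proved existence almost everywhere over $\mathbb C$. Evert and De Lathauwer [6] gave deterministic neighborhoods of a low-rank tensor on which existence holds.

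This raises the following question: does the existence claim for (1) hold at least with high probability when the data contain random noise? We show that it does not. We make three contributions, all for real $n\times n\times2$ tensors with standard Gaussian noise.

- For pure noise, and for signals of small rank and controlled norm, best approximations fail to exist at all ranks in $[6n/7,n]$ at once, except with probability $e^{-n^2/100}$ (Theorem 3.1). We know of no earlier result giving failure with high probability at a rank below $n$.
- We find the least signal energy at which existence can become likely. It is $(8/\pi^2+o(1))r^3\log r$, for arbitrary signals when $r=n$, and for strong well-conditioned rank-$r$ signals when $r<n$ (Theorem 4.1). This limits every guarantee of the type in [6].
- We transfer both results to (1) for explicit ranges of $R$ and $\lambda$ (Theorems 3.2 and 4.2). In the second case the penalty selects the true rank, and below the threshold there is still no solution.

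Section 2 fixes notation. Section 3 treats weak signals by counting local minimizers. Section 4 treats strong signals by a switching argument on generalized eigenvalues. Section 5 concludes.

## 2 Preliminaries

A tensor $\mathcal T$ has slices $T_1,T_2$ and unfoldings $T_{(1)}=[T_1\ T_2]$ and $T_{(2)}=[T_1^\top\ T_2^\top]$. We put $\rho_i=T_{(i)}T_{(i)}^\top$. Matrix products and block partitions act on both slices, and blocks carry superscripts. The Frobenius norm is $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, maximized over the slices for a tensor. Singular values $\sigma_j$ are in decreasing order.

The symbols $\mathcal G$ and $G$ denote arrays of independent $N(0,1)$ entries, and $\varphi$ is the standard Gaussian density. Signals $\mathcal S$ are deterministic.

A *best rank-$r$ approximation* of $\mathcal X$ is a tensor attaining
$$e_r(\mathcal X)=\inf\{\|\mathcal X-\mathcal Y\|^2:\operatorname{rank}\mathcal Y\le r\}.$$
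A solution of (1) with $r$ nonzero columns represents a best rank-$r$ approximation.

A *root* of $\mathcal T\in\mathbb R^{r\times r\times2}$ is a projective zero of the binary form $\det(xT_2-yT_1)$. Real roots are written as angles $\theta\in[0,\pi)$, with $(x,y)=(\cos\theta,\sin\theta)$. We call $\mathcal T$ *split* if the form is nonzero and has $r$ distinct real roots. Equivalently, $\mathcal T=[\![A,B,C]\!]$ with $A,B$ invertible and the columns of $C$ nonzero and pairwise independent. This condition is open, and is preserved by invertible changes of basis.

Let $\mathbb M_r$ be the manifold of $n\times n\times2$ tensors whose two unfoldings have rank $r$. Its elements are $U\mathcal TV^\top$, where $U,V$ have $r$ orthonormal columns. We call $\mathcal T$ the *core*. In suitable orthonormal bases, a chart of $\mathbb M_r$ is
$$
(\mathcal T,P,Q)\longmapsto\begin{pmatrix}\mathcal T&\mathcal TQ\\ P\mathcal T&P\mathcal TQ\end{pmatrix}. \tag{2}
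$$

We use four published facts.

**(F1)** [1] A standard Gaussian $r\times r\times2$ tensor is split with probability $p_r=\Gamma(\frac{r+1}2)^r/\prod_{j=1}^{r-1}j!$. Thus $\log p_r=\frac{r^2}4(1-2\log2)+O(r\log r)$.

**(F2)** [15] Almost every $(n-1)\times n\times2$ tensor has rank at most $n$.

**(F3)** [11] For $G\in\mathbb R^{n\times2n}$, the empirical eigenvalue distribution of $GG^\top/n$ converges in probability to the density $\sqrt{6x-x^2-1}/(2\pi x)$ on $[3-2\sqrt2,\,3+2\sqrt2]$. This density is at most $\sqrt2/\pi$.

**(F4)** [8] If $f_j$ is a multilinear form of degree $j$ in independent standard Gaussians and $p\ge2$, then $\|\sum_jf_j\|_{L^p}^2\le\sum_j(p-1)^j\|f_j\|_{L^2}^2$.

## 3 Nonexistence over a range of ranks

This section shows that a best approximation must be a local minimizer on $\mathbb M_r$ with a split core, and then bounds the expected number of such points.

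### 3.1 The structure of a best approximation

The following lemma is close in spirit to the analysis in [13, 14].

**Lemma 3.1.** *Let $1\le r\le n$. For almost every $\mathcal X\in\mathbb R^{n\times n\times2}$, every best rank-$r$ approximation lies in $\mathbb M_r$ and has a split core. It is therefore a local minimizer of the distance to $\mathcal X$ on $\mathbb M_r$.*

*Proof.* We may assume that $X_{(1)}$ has rank $n$. Let $\mathcal Y=\sum_{j\le r}a_j\circ b_j\circ c_j$ be a best approximation, and let $\mathcal E=\mathcal X-\mathcal Y$. The rank of $\mathcal Y$ is exactly $r$, since otherwise an additional term would reduce the error. Hence the vectors $c_j\otimes b_j$ span an $r$-dimensional space $\mathbb W$.

Suppose that on a set of positive measure some best approximation has $\operatorname{rank}Y_{(1)}=r'<r$. This set is semialgebraic. It therefore contains an open set on which such an approximation $\mathcal Y(\mathcal X)$ can be selected smoothly.

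At a point of this open set, choose unit vectors $w\in\mathbb W$ and $a$ with $Y_{(1)}w=0$ and $a^\top Y_{(1)}=0$. Let $\mathcal D$ have first unfolding $aw^\top$. Every $\mathcal Y+t\mathcal D$ has rank at most $r$, so
$$\langle\mathcal X,\mathcal D\rangle=\langle\mathcal E,\mathcal D\rangle=0,\qquad e_r(\mathcal X+t\mathcal D)\le e_r(\mathcal X).$$
Put $\mathcal Y_t=\mathcal Y(\mathcal X+t\mathcal D)$. The matrix $aw^\top$ is normal to the manifold of rank-$r'$ matrices, so $\langle\mathcal Y_t,\mathcal D\rangle=O(t^2)$. Thus
$$e_r(\mathcal X+t\mathcal D)=\|\mathcal X-\mathcal Y_t\|^2+t^2+O(t^3)>e_r(\mathcal X)$$
for small $t\ne0$, a contradiction. The second unfolding is handled in the same way. Hence $\mathcal Y\in\mathbb M_r$ for almost every $\mathcal X$.

By optimality, $\mathcal E$ is orthogonal to all tensors $a\circ b_j\circ c_j$, $a_j\circ b\circ c_j$ and $a_j\circ b_j\circ c$. If $c_i,c_j$ are independent, it follows that $\mathcal E\perp a_i\circ b_j\circ c$ for all $c$. If they are dependent, rescale so that $c_i=c_j$. The same conclusion then follows by using the other decomposition
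$$a_i\circ b_i+a_j\circ b_j=a_i\circ(b_i+b_j)+(a_j-a_i)\circ b_j .$$
These tensors span the tangent space of $\mathbb M_r$, so $\mathcal E$ is normal to $\mathbb M_r$.

If the core is not split, it has a repeated root. The normal bundle of $\mathbb M_r$, restricted to such cores, has dimension less than $2n^2$. Its image under $(\mathcal Y,\mathcal E)\mapsto\mathcal Y+\mathcal E$ is a null set. Finally, split cores form an open set and have rank $r$, which gives the last assertion. ∎

### 3.2 Counting local minimizers

We integrate over the normal bundle, as is done for average numbers of critical points in [4]. For $G\in\mathbb R^{r\times\nu}$, write
$$W(\nu,t)=\mathbb E\det(GG^\top)^t=\prod_{j=0}^{r-1}\frac{2^t\,\Gamma(\frac{\nu-j}2+t)}{\Gamma(\frac{\nu-j}2)} .$$

**Lemma 3.2.** *Let $k=n-r$, and let $\pi_r$ be the probability that $\mathcal S+\mathcal G$ has a best rank-$r$ approximation. Then*
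$$
\pi_r\le\frac{(8r)^{-kr/2}}{W(r,k/2)^2}\ \sup_{U,V}\ \max_{i=1,2}\ \mathbb E\big[(\det\rho_i)^{3k/2}\,\mathbf 1\{\mathcal T\text{ split}\}\big],
$$
*where $\mathcal T=U^\top(\mathcal S+\mathcal G)V$ and $U,V$ are fixed matrices with $r$ orthonormal columns.*

*Proof.* Use (2) at $P=Q=0$. The tangent space is the orthogonal sum of the blocks $\dot{\mathcal T}$, $P\mathcal T$ and $\mathcal TQ$. A normal vector $\mathcal E$ has $\mathcal E^{11}=0$ and arbitrary $\mathcal E^{22}$. Each of $\mathcal E^{21}$ and $\mathcal E^{12}$ ranges over a subspace of dimension $kr$. The quadratic part of the squared distance to $\mathcal Y+\mathcal E$ is
$$
\|\dot{\mathcal T}\|^2+\|P\mathcal T\|^2+\|\mathcal TQ\|^2
-2\langle\mathcal E^{21},P\dot{\mathcal T}\rangle-2\langle\mathcal E^{12},\dot{\mathcal T}Q\rangle-2\langle\mathcal E^{22},P\mathcal TQ\rangle .
$$
Let $H$ be its matrix in an orthonormal tangent basis. The map $(\mathcal Y,\mathcal E)\mapsto\mathcal Y+\mathcal E$ has Jacobian $|\det H|$. By Lemma 3.1 and the area formula,
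$$
\pi_r\le\int_{\text{split core}}\int\varphi(\mathcal Y+\mathcal E-\mathcal S)\,\det H\,\mathbf 1\{H\succeq0\}\,d\mathcal E\,d\mathcal Y. \tag{3}
$$

The $\dot{\mathcal T}$ block of $H$ is the identity. Its Schur complement has the diagonal blocks
$$\|P\mathcal T\|^2-\|P^\top\mathcal E^{21}\|^2,\qquad\|\mathcal TQ\|^2-\|\mathcal E^{12}Q^\top\|^2 .$$
Here $\|P\mathcal T\|^2=\operatorname{tr}(P\rho_1P^\top)$ and $\|\mathcal TQ\|^2=\operatorname{tr}(Q^\top\rho_2Q)$. When $H\succeq0$, Fischer's inequality and $1-x\le e^{-x}$ give
$$\det H\le\exp\big(-\|\mathcal E^{21}\|^2\operatorname{tr}\rho_1^{-1}-\|\mathcal E^{12}\|^2\operatorname{tr}\rho_2^{-1}\big).$$

A Gaussian vector $z\in\mathbb R^{kr}$ with identity covariance and any mean satisfies $\mathbb Ee^{-\tau\|z\|^2}\le(1+2\tau)^{-kr/2}$. Moreover,
$$1+2\operatorname{tr}\rho_i^{-1}\ge(8\operatorname{tr}\rho_i^{-1})^{1/2}\ge(8r)^{1/2}(\det\rho_i)^{-1/(2r)} .$$
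The density in the $2kr$ tangent directions $P\mathcal T,\mathcal TQ$ is at most $(2\pi)^{-kr}$. The inner integral in (3) is therefore at most
$$(2\pi)^{-kr}(8r)^{-kr/2}(\det\rho_1\det\rho_2)^{k/4}\,\varphi(\mathcal T-U^\top\mathcal SV).$$

The volume element is $d\mathcal Y=(\det\rho_1\det\rho_2)^{k/2}\,d\mathcal T\,dU\,dV$, where $dU,dV$ are volume elements of the Grassmannian. Let $v$ be the volume of the Grassmannian. Writing an $n\times r$ matrix as $UT$ gives the volume element $|\det T|^k\,dT\,dU$, and integrating $\varphi$ yields
$$v\,(2\pi)^{-kr/2}\,W(r,k/2)=1 .$$
Substitute these expressions in (3) and apply the Cauchy–Schwarz inequality. ∎

We can now bound the probability of existence.

**Theorem 3.1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and suppose that $\mathcal S\in\mathbb R^{n\times n\times2}$ satisfies, for some integer $s\ge0$ and some $L\ge1$,*
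$$\operatorname{rank}\mathcal S\le s,\qquad\|\mathcal S\|\le L\sqrt{ns},\qquad s\log(2L)\le c_0n. \tag{4}$$
*With probability at least $1-e^{-n^2/100}$, the tensor $\mathcal S+\mathcal G$ has no best rank-$r$ approximation for any $6n/7\le r\le n$.*

*Proof.* First let $\mathcal S=0$. Whether $\mathcal T$ is split depends only on the row space of $T_{(i)}$. For a standard Gaussian matrix, this row space is independent of $\rho_i$. The expectation in Lemma 3.2 thus equals $p_rW(2r,3k/2)$.

For general $\mathcal S$, put $\mathcal S'=U^\top\mathcal SV$. Let $D$ multiply the column space of $S'_{(i)}$ by $2L$ and fix its orthogonal complement. Completing the square shows that the density of $S'_{(i)}+G$ is at most
$$(2L)^{2rs}\exp\Big(\frac{\|\mathcal S'\|^2}{2(4L^2-1)}\Big)\le(2L)^{2rs}e^{ns/2}$$
times the density of $DG$. Multiplication by $D$ preserves splitness, and multiplies $(\det\rho_i)^{3k/2}$ by at most $(2L)^{3ks}$. Hence
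$$
\pi_r\le(2L)^{4ns}\,p_r\,(8r)^{-kr/2}\,\frac{W(2r,3k/2)}{W(r,k/2)^2}. \tag{5}
$$

Let $h(x)=(1+x)^2\log(1+x)-x^2\log x$, with $h(0)=0$. Stirling's formula gives, uniformly for bounded $a,b\ge0$,
$$
\begin{aligned}
\log W\big((1+a)r,\tfrac{br}2\big)
&=\frac{r^2}2\int_a^{a+b}\!\!\int_0^1\log\big(r(x+y)\big)\,dy\,dx+O(r\log r)\\
&=\frac{r^2}4\big[h(a+b)-h(a)-3b+2b\log r\big]+O(r\log r).
\end{aligned}
$$
By (4), (5) and (F1),
$$\log\pi_r\le\tfrac14r^2\Lambda(k/r)+4c_0n^2+O(n\log n),$$
where
$$\Lambda(x)=h(1+3x)-2h(x)-(3+6\log2)x+1-6\log2 .$$

We have $k/r\le1/6$. The derivative $h'(x)=2(1+x)\log(1+x)-2x\log x+1$ is increasing. On $[0,1/6]$ it follows that
$$\Lambda'\ge3h'(1)-2h'(1/6)-3-6\log2>11.31-3.92-7.16>0 .$$
Since $h(3/2)<4.8146$ and $h(1/6)>0.2595$, we obtain $\Lambda(k/r)\le\Lambda(1/6)<-0.056$. Finally, $0.014\,(6/7)^2>0.01028$. Taking $c_0\le5\cdot10^{-5}$ and summing over $r$ proves the theorem. ∎

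### 3.3 Consequences for the regularized model

It remains to locate the number of columns that a solution of (1) would use.

**Theorem 3.2.** *Let $\mathcal X=\mathcal S+\mathcal G$, where (4) holds with $c_0$ sufficiently small. With probability tending to one as $n\to\infty$, model (1) has no solution for any pair $(R,\lambda)$ in either of the following ranges:*

*(i) $6n/7\le R\le n$ and $0\le\lambda\le0.12\,n$;*

*(ii) $R>n$ and $0.1\,n\le\lambda\le0.12\,n$.*

*Proof.* The law in (F3) has mass less than $0.14$ below $0.482$, and positive mass below $0.19$. For small $c_0$, with probability tending to one,
$$\sigma_{\lceil6n/7\rceil+s}(G_{(1)})^2\ge0.482\,n,\qquad\sigma_{n-s}(G_{(1)})^2\le0.19\,n .$$
Suppose that a solution represents $\mathcal Y$ with $r$ nonzero columns, and let $\mathcal E=\mathcal X-\mathcal Y$.

If $r<6n/7$, then a column is unused. Since $E_{(1)}-G_{(1)}$ has rank at most $r+s$, we have $\sigma_1(E_{(1)})^2\ge0.482n$. Reshape the top right singular vector as an $n\times2$ matrix. Its best rank-one part carries at least half of its squared norm. One additional term therefore lowers $\frac12\|\mathcal E\|^2$ by at least $0.482n/4>\lambda$, a contradiction.

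If $r>n$, then we are in case (ii). Truncate the singular value decomposition of $X_{(1)}$ to rank $n-1$. By (F2), the result is a limit of tensors of rank at most $n$. Hence
$$e_n(\mathcal X)\le\sigma_n(X_{(1)})^2\le\sigma_{n-s}(G_{(1)})^2<2\lambda .$$
The infimum of (1) is then less than $\lambda(n+1)$, again a contradiction.

Thus $6n/7\le r\le n$, which Theorem 3.1 excludes. ∎

**Remark 3.1.** Both orders of magnitude are optimal. For $\mathcal S=0$, Lemma 3.1 gives $\pi_n=p_n=e^{-\Theta(n^2)}$. Also, $e_r(\mathcal G)\ge\|\mathcal G\|^2-r\|G_{(1)}\|_2^2$, and $\|G_{(1)}\|_2^2<6n$ with high probability. So $C=0$ solves (1) for $\lambda\ge3n$.

**Remark 3.2.** The objective of (1) is lower semicontinuous. When there is no solution, every minimizing sequence has $\|C\|\to\infty$ and no accumulation point. In these ranges the stationarity result [16, Theorem 4.1] therefore says nothing about a run whose objective approaches the infimum.

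## 4 A sharp threshold for strong signals

This section determines how much signal is needed for a best approximation to exist. Put
$$\tau_r=\frac8{\pi^2}\,r^3\log r .$$
We first study whether a noisy $r\times r\times2$ tensor is split, and then pass to $n\ge r$.

### 4.1 A bound for every signal

Let $\mathcal T$ be split, with roots $\theta_1<\dots<\theta_r$ and gaps $\Delta_i=\theta_{i+1}-\theta_i$. Take its generalized Schur form with the roots in this order. Let $\mathcal B_i$ be the diagonal $2\times2\times2$ block at positions $i,i+1$. The next lemma finds many pairs of roots that are cheap to merge and are not crowded by other roots.

**Lemma 4.1.** *Fix $\varepsilon,\gamma\in(0,1)$. There are $c,K>0$ such that the following holds for large $r$. If $\|\mathcal T\|^2\le(1-\varepsilon)\tau_r$ and all $\Delta_i\ge r^{-5}$, then at least $cr^{1-4\gamma}$ indices $i$ satisfy*
$$
\|\mathcal B_i\|^2\Delta_i^2\le16(1-\tfrac\varepsilon2)\log r,\qquad
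\Delta_i\le\frac Kr,\qquad
\sum_{j\ne i}\min\Big\{1,\frac{\Delta_i^2}{\sin^2(\theta_j-\theta_i)}\Big\}\le K. \tag{6}
$$

*Proof.* Constants may depend on $\varepsilon$ and $\gamma$. Call a gap *cheap* if it satisfies the first inequality. We have $\sum\|\mathcal B_i\|^2\le2\|\mathcal T\|^2$ and $\sum\Delta_i\le\pi$. By Hölder's inequality,
$$\sum_i\big(\|\mathcal B_i\|^2\Delta_i^2\big)^{1/3}\le\big(2\pi^2\|\mathcal T\|^2\big)^{1/3}\le r\big(16(1-\varepsilon)\log r\big)^{1/3}.$$
A fixed positive fraction of the gaps is therefore cheap. For a large constant $K_0$, a fixed positive fraction is both cheap and at most $K_0/r$.

Put $d_l=2^{-l}K_0/r$ for $l\ge0$, and let $N_l$ count the cheap gaps in $(d_l/2,d_l]$. Choose $l$ to maximize $2^{\gamma l}N_l$, and write $d=d_l$. Summing geometric series gives two facts:

- $N_l\ge c'2^{-\gamma l}r\ge c''r^{1-4\gamma}$, where the last step uses $d\ge r^{-5}$;
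- only $O(N_l)$ cheap gaps are at most $d$.

A gap that is at most $d$ and is not cheap has $\|\mathcal B_i\|^2\ge8d^{-2}\log r$. There are $O(r^3d^2)=O(4^{-l}r)=O(N_l)$ such gaps.

Now add up the sums in (6) over the $N_l$ selected indices $i$. The roots $\theta_j$ with $\Delta_j>d$ or $j=r$ are $d$-separated, so together they contribute $O(1)$ for each $i$. Each of the other $O(N_l)$ roots contributes $O(1)$ in total, because the selected $\theta_i$ are $d/2$-separated. The total is $O(N_l)$. For large $K$, at least half of the selected indices thus satisfy (6). ∎

We now compare split tensors with tensors that have one nonreal pair of roots. The Schur change of variables used below is standard [5, 7]. To remove the unknown mean from the comparison, we move each tensor in two opposite directions.

**Proposition 4.1.** *Fix $\varepsilon\in(0,1/2)$. Uniformly over $\mathcal S\in\mathbb R^{r\times r\times2}$ with $\|\mathcal S\|^2\le(1-2\varepsilon)\tau_r$, the probability that $\mathcal T=\mathcal S+\mathcal G$ is split tends to zero as $r\to\infty$.*

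*Proof.* With probability $1-o(1)$ we have $\|\mathcal G\|\le2r$, and then $\|\mathcal T\|^2\le(1-\varepsilon)\tau_r$. Choose $\delta\in(0,1/4)$ with
$$(1+3\delta)^4(1-\varepsilon/2)\le1-\varepsilon/4,$$
and put $\gamma=\varepsilon\delta/64$. Constants below depend only on $\varepsilon$.

*Step 1: a change of variables.* A *marking* of $\mathcal T$ is a pair of real partial flags that makes it block upper triangular, with diagonal blocks of sizes $i-1$, $2$ and $r-i-1$ for some $i$. If the complex roots are distinct, a marking is determined by the distribution of the roots among the three blocks. For a set $\mathbb A$ of marked tensors, let $\omega(\mathbb A)$ be the expected number of markings of $\mathcal S+\mathcal G$ that lie in $\mathbb A$.

Use as coordinates the flags and the block triangular entries in adapted orthonormal bases. By the area formula, $\omega$ has density
$$\varphi(\mathcal T-\mathcal S)\prod_{a<b}|\operatorname{Res}(q_a,q_b)|, \tag{7}$$
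where $q_a$ is the determinant form of the $a$-th diagonal block. Indeed, the derivative of the lower blocks with respect to the flags is block triangular. Its diagonal operators are $(P,Q)\mapsto P\mathcal T^{aa}-\mathcal T^{bb}Q$. Triangularizing both blocks over $\mathbb C$ shows that this operator has determinant $\pm\operatorname{Res}(q_a,q_b)$.

*Step 2: coordinates on the middle block.* Mark a split tensor *at $i$* by placing $\theta_i,\theta_{i+1}$ in the middle block and the smaller roots in the first. We only use gaps of size $O(1/r)$.

Divide $[0,\pi)$ into a constant number of short arcs. We treat separately the markings whose $\theta_i$ lies in each arc. If the arc starts at $\vartheta$, rotate the two slices by $\vartheta$, so that the roots have affine coordinates $x_j=\tan(\theta_j-\vartheta)$. For short enough arcs,
$$x_{i+1}-x_i\le(1+\delta)\Delta_i .$$

Let $(M,N)$ be the rotated middle block. Fix all coordinates except $N$. By an orthogonal change of bases, assume $M=\operatorname{diag}(m_1,m_2)$ with $m_1,m_2>0$. Introduce linear coordinates by
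$$
N=x_0M+\begin{pmatrix}m_1\xi&\sqrt{m_1m_2}\,(\eta+\zeta)\\ \sqrt{m_1m_2}\,(\eta-\zeta)&-m_2\xi\end{pmatrix}.
$$
Then
$$\det(N-xM)=m_1m_2\big((x-x_0)^2-D\big),\qquad D=\xi^2+\eta^2-\zeta^2 .$$
A unit displacement of $(\xi,\eta,\zeta)$ moves $\mathcal T$ by at most $\|M\|$. As a function of these three variables, (7) is proportional to
$$\varphi(\mathcal T-\mathcal S)\prod_{j\ne i,i+1}\big|(x_j-x_0)^2-D\big|. \tag{8}$$
Put $\varrho=(\xi^2+\eta^2)^{1/2}$ and $u=\varrho-|\zeta|$. Then
$$0<u\le\sqrt D=(x_{i+1}-x_i)/2 .$$

All moves below change only $(\xi,\eta,\zeta)$. After a move, the marking can be recovered from the tensor and the two middle roots. Their mean is $x_0$, and the first block contains those other roots whose angle is below $\vartheta+\arctan x_0$. In particular, *a set of moved tensors with $D<0$ has $\omega$-measure at most one*, since each has a unique nonreal pair.

*Step 3: very small gaps are unlikely.* Consider markings with $\Delta_i<r^{-5}$ and $\|\mathcal G\|\le2r$. Replace $\zeta$ by $\operatorname{sgn}(\zeta)(\varrho+ru)$. This map is injective, has Jacobian $r$ in absolute value, and makes $D<0$. It increases the product in (8). It moves $\mathcal T$ by $O(r^{-2})$, so it changes $\varphi$ by a factor $1+o(1)$. These markings therefore have measure $O(1/r)$.

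Let $\mathbb A$ be the set of split tensors marked at an index satisfying (6). Lemma 4.1 now gives
$$\mathbb P(\mathcal T\text{ split})\le O(r^{4\gamma-1})\,\omega(\mathbb A)+o(1). \tag{9}$$

*Step 4: two opposite moves.* Let $\Phi_t$ keep the polar angle of $(\xi,\eta)$ and send
$$\varrho\mapsto\varrho-tu/2,\qquad\zeta\mapsto\zeta+\operatorname{sgn}(\zeta)\,tu/2 .$$
It replaces $D$ by $(1-t)D$. For $-1\le t\le3/2$ and $t\ne1$, it is at most two-to-one, and the absolute value of its Jacobian is
$$|1-t|\Big(1-\frac{tu}{2\varrho}\Big)\ge\frac{|1-t|}4 .$$
Also $\Phi_t\mathcal T=\mathcal T+t\mathcal H$, where $\mathcal H$ does not depend on $t$. On $\mathbb A$,
$$\|\mathcal H\|^2\le\tfrac12\|M\|^2u^2\le2(1+\delta)^2(1-\tfrac\varepsilon2)\log r. \tag{10}$$

The move multiplies the product in (8) by $\prod_j|1+tv_j|$, where
$$v_j=\frac D{(x_j-x_i)(x_j-x_{i+1})}>0 .$$
Distinguishing whether $|x_j-x_i|\ge2(x_{i+1}-x_i)$ gives $\min\{1,v_j\}\le16\Delta_i^2/(x_j-x_i)^2$. Since $|x_j-x_i|\ge|\sin(\theta_j-\theta_i)|$, condition (6) implies
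$$\sum_j\min\{1,v_j\}\le\ell:=\lceil16K\rceil .$$

Take $t_+=1+\delta$. This move increases the product and makes $D<0$.

For the opposite move, consider the $\ell+1$ numbers $-\delta(1+m/\ell)$ with $0\le m\le\ell$. At most $\ell$ indices have $v_j\ge1$. So one of these numbers, $t_-$, is at distance at least $\delta/(2\ell)$ from $-1/v_j$ for all those indices. Consequently,
$$\prod_j|1+t_-v_j|\ge\big(\delta/(2\ell)\big)^\ell e^{-\ell}.$$

Partition $\mathbb A$ into a constant number of pieces according to the arc and $t_-$, and let $\mathbb A'$ be one piece. After $\Phi_{t_-}$, at most $\ell$ roots lie between the two middle roots. A tensor has at most $(\ell+1)r$ such pairs. By Step 2,
$$\omega(\Phi_{t_+}\mathbb A')\le1,\qquad\omega(\Phi_{t_-}\mathbb A')\le(\ell+1)r. \tag{11}$$

*Step 5: eliminating the mean.* Put $w=|t_-|/(t_++|t_-|)\ge\delta/2$. Since $wt_++(1-w)t_-=0$, the terms linear in $\mathcal H$ cancel in the identity
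$$
\varphi(\mathcal T-\mathcal S)=\varphi(\Phi_{t_+}\mathcal T-\mathcal S)^{w}\,\varphi(\Phi_{t_-}\mathcal T-\mathcal S)^{1-w}\exp\big(\tfrac12w\,t_+(t_++|t_-|)\|\mathcal H\|^2\big).
$$
By (10) and the choice of $\delta$, the last factor is at most $r^{w(1-\varepsilon/4)}$. Insert the identity in (8) and integrate over $\mathbb A'$. Hölder's inequality and the bounds of Step 4 give
$$
\omega(\mathbb A')\le O\big(r^{w(1-\varepsilon/4)}\big)\,\omega(\Phi_{t_+}\mathbb A')^{w}\,\omega(\Phi_{t_-}\mathbb A')^{1-w}.
$$
By (11), this is $O(r^{1-\varepsilon\delta/8})$. By (9), the probability of being split is $O(r^{-\varepsilon\delta/16})+o(1)$. ∎

### 4.2 A signal attaining the threshold

Let $\mathbf e_j$ be the coordinate vectors, and define
$$\mathcal S_\mu=\mu\sum_{j=1}^r\mathbf e_j\circ\mathbf e_j\circ\big(\cos\tfrac{\pi j}r,\ \sin\tfrac{\pi j}r\big),\qquad\|\mathcal S_\mu\|^2=r\mu^2. \tag{12}$$

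**Proposition 4.2.** *Fix $\varepsilon>0$. Suppose that $r\mu^2\ge(1+\varepsilon)\tau_r$ and that $\mathcal S\in\mathbb R^{r\times r\times2}$ satisfies $\|\mathcal S-\mathcal S_\mu\|_2=o(1)$. Then $\mathcal S+\mathcal G$ is split with probability tending to one.*

*Proof.* Evaluate the pencil at the angles $\phi=\pi(i+\frac12)/r$, $0\le i\le r$. At each of them it equals $M+G$, where $G$ is standard Gaussian and
$$M=\mu\operatorname{diag}\big(\sin(\pi j/r-\phi)\big)_j+o(1)$$
in spectral norm. For large $r$, the signs of $\det M$ alternate with $i$. The singular values $d_1\le\dots\le d_r$ of $M$ satisfy
$$d_1^2\ge(2+\varepsilon)\log r,\qquad d_j\ge jd_1/4 .$$
It suffices to prove $\mathbb P(\det(I+M^{-1}G)\le0)=o(1/r)$, since the noisy determinant then changes sign $r$ times with high probability. By orthogonal invariance, assume $M=\operatorname{diag}(d_j)$.

Choose $\eta\in(0,1)$ with $(1-\eta)^2(2+\varepsilon)>2$. Let the subscript $m$ denote the leading $m\times m$ block, with $m$ fixed. Except with probability $o(1/r)$, we have $\|G_m\|\le(1-\eta)d_1$. Then $M_m^{-1}G_m$ has spectral norm at most $1-\eta$ and nuclear norm at most $\|M^{-1}\|d_1\le6$. Hence
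$$\det(I+M_m^{-1}G_m)\ge a:=e^{-6/\eta},$$
and $a$ does not depend on $m$.

The difference $f=\det(I+M^{-1}G)-\det(I+M_m^{-1}G_m)$ is the sum of the principal minors of $M^{-1}G$ over index sets $J\not\subseteq\{1,\dots,m\}$. These minors are orthogonal in $L^2$, with squared norms $|J|!\prod_{j\in J}d_j^{-2}$. By (F4) with $p=2\log r$,
$$\|f\|_{L^p}^2\le\sum_{J\not\subseteq\{1,\dots,m\}}|J|!\prod_{j\in J}\frac{16}{j^2}.$$
The same sum over all finite sets of positive integers equals $\sum_qq!\,(16\pi^2)^q/(2q+1)!$, which is finite. We may therefore fix $m$ so that $\|f\|_{L^p}\le a/e$. Markov's inequality gives $\mathbb P(|f|\ge a)\le r^{-2}$. ∎

### 4.3 Larger dimensions and the regularized model

For $r<n$ we impose the following condition, with $\kappa\ge1$ fixed.

**Assumption 4.1.** The signal $\mathcal S\in\mathbb R^{n\times n\times2}$ has rank $r$. The $r$ largest singular values of both $S_{(1)}$ and $S_{(2)}$ lie in $[\mu,\kappa\mu]$, and $\mu/n\to\infty$.

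**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$, and let $r\to\infty$ with $r\le n$. Suppose that $r=n$ or that Assumption 4.1 holds. Let $\pi_r$ be the probability that $\mathcal X=\mathcal S+\mathcal G$ has a best rank-$r$ approximation.*

*(i) If $\|\mathcal S\|^2\le(1-\varepsilon)\tau_r$, then $\pi_r\to0$.*

*(ii) If $\mathcal S$ is the signal (12) and $\|\mathcal S\|^2\ge(1+\varepsilon)\tau_r$, then $\pi_r\to1$.*

*Proof.* Let $r=n$. The manifold $\mathbb M_n$ is open, so by Lemma 3.1 existence is almost surely equivalent to $\mathcal X$ being split. Propositions 4.1 and 4.2 apply directly.

Now let Assumption 4.1 hold. Choose bases in which $\mathcal S$ is supported on its leading $r\times r\times2$ block $\mathcal S_0$. With probability tending to one, $\|\mathcal G\|<2n$ and the blocks $\mathcal X^{12},\mathcal X^{21},\mathcal X^{22}$ have spectral norm $O(\sqrt n)$. We condition on these three blocks.

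Suppose that $\mathcal Y$ has unfoldings of rank at most $r$ and $\|\mathcal X-\mathcal Y\|\le\|\mathcal G\|$. Then $\|\mathcal Y-\mathcal S\|\le4n=o(\mu)$. Thus $\mathcal Y$ has the form (2), with $\|\mathcal T-\mathcal S_0\|\le4n$ and $\|P\|,\|Q\|=o(1)$. With $\mathcal E=\mathcal X-\mathcal Y$, its critical point equations on $\mathbb M_r$ are
$$
P=\sum_{l=1}^2\big(X^{21}_l+E^{22}_lQ^\top\big)T_l^\top\rho_1^{-1},\qquad
Q=\rho_2^{-1}\sum_{l=1}^2T_l^\top\big(X^{12}_l+P^\top E^{22}_l\big), \tag{13}
$$
$$
\mathcal T=\mathcal X^{11}+\Psi,\qquad\Psi=P^\top\mathcal E^{21}+\mathcal E^{12}Q^\top+P^\top\mathcal E^{22}Q^\top. \tag{14}
$$

Fix $\mathcal T$ in the ball $\|\mathcal T-\mathcal S_0\|\le4n$. On the set $\|P\|_2,\|Q\|_2\le c$, the right side of (13) has spectral norm $O(\sqrt n/\mu+c^3)$. Its derivative in $(P,Q)$ is $O(\sqrt n/\mu+c^2)$ in both the spectral and the Frobenius norm. For small $c=c(\kappa)$ it is a contraction, and its unique fixed point has spectral norm $O(\sqrt n/\mu)$.

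Differentiating (13) and using $\|MN\|\le\|M\|_2\|N\|$ shows that $P,Q$ are $O(\sqrt n/\mu^2)$-Lipschitz in $\mathcal T$, in the Frobenius norm. The three residual blocks in (14) have spectral norm $O(\sqrt n)$ and are $O(\sqrt n/\mu)$-Lipschitz. Hence $\Psi=\Psi(\mathcal T)$ satisfies
$$\|\Psi\|_2=O(n/\mu),\qquad\operatorname{Lip}\Psi=O(n/\mu^2).$$

Extend $\Psi$ to all $\mathcal T$ with the same Lipschitz constant, by Kirszbraun's theorem. Then (14) has a unique solution $\mathcal T$ for each $\mathcal X^{11}=\mathcal S_0+\mathcal G^{11}$. It has the form
$$\mathcal T=\mathcal S_1+\mathcal G^{11}+F(\mathcal G^{11}),$$
where $\mathcal S_1$ does not depend on $\mathcal G^{11}$, $\|\mathcal S_1-\mathcal S_0\|_2=o(1)$, $F(0)=0$ and $\operatorname{Lip}F=O(n/\mu^2)$.

By a change of variables and Gaussian integration by parts, the relative entropy of $\mathcal T$ with respect to $\mathcal S_1+\mathcal G^{11}$ is
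$$\mathbb E\big[\tfrac12\|F\|^2+\operatorname{tr}\nabla F-\log\det(I+\nabla F)\big]=O(r^2n^2/\mu^4)=o(1).$$
Their total variation distance thus tends to zero, by Pinsker's inequality.

If a best rank-$r$ approximation exists, Lemma 3.1 shows that this $\mathcal T$ is split. Conversely, a nearest tensor with both unfolding ranks at most $r$ always exists, and it satisfies (13)–(14). If $\mathcal T$ is split, that tensor has rank $r$ and is a best rank-$r$ approximation. Therefore
$$\pi_r=\mathbb P(\mathcal S_1+\mathcal G^{11}\text{ is split})+o(1),$$
and Propositions 4.1 and 4.2 finish the proof. ∎

Finally, we apply the threshold to model (1).

**Theorem 4.2.** *Let Assumption 4.1 hold and $r\to\infty$. Let $R\ge r$ and $2n^2\le\lambda\le\mu^2/3$. With probability tending to one, every feasible point of (1) that is at least as good as a rank decomposition of $\mathcal S$ has exactly $r$ nonzero columns. Moreover, with probability tending to one, (1) has no solution in case (i) of Theorem 4.1, and has a solution in case (ii).*

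*Proof.* Assume $\|\mathcal G\|<2n$. A rank decomposition of $\mathcal S$ has objective value less than $\lambda r+2n^2\le\lambda(r+1)$. This excludes points with more than $r$ nonzero columns.

A point with $r-j$ nonzero columns, $j\ge1$, represents a tensor at distance at least $\mu\sqrt j$ from $\mathcal S$. For large $r$, its objective value is at least
$$\tfrac12(\mu\sqrt j-2n)^2+\lambda(r-j)\ge\lambda r+\big(\tfrac16-o(1)\big)j\mu^2>\lambda r+2n^2 .$$
So (1) has a solution exactly when a best rank-$r$ approximation exists, and Theorem 4.1 applies. ∎

**Remark 4.1.** Nonexistence in Theorem 4.2 occurs at every fixed ratio $r/n\in(0,1]$. For example, take the signal (12) with $\mu=n(\log n)^{1/4}$. Its first two factor matrices are orthonormal, its CP decomposition is unique, and $\|\mathcal G\|/\|\mathcal S\|\to0$.

## 5 Conclusions

The existence claim for the group sparse CP model cannot be restored by assuming Gaussian noise. For real $n\times n\times2$ data with a weak low-rank signal, best approximations are absent at all ranks in $[6n/7,n]$ with overwhelming probability. For $r=n$, and for the strong signals of Assumption 4.1, likely existence requires signal energy $(8/\pi^2+o(1))r^3\log r$, and equally spaced components attain this value. In both regimes the rank penalty inherits the failure on explicit ranges of its parameters.

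We do not claim that the fraction $6/7$ is optimal. Pure noise at smaller ranks, and tensors with three or more slices, are not covered by these arguments.
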